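# On the number of backward equations needed for robust utility with a non-entropy penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the value of a robust control problem with a discounted $f$-divergence penalty can be computed by a finite system of backward stochastic differential equations (BSDEs). The filtration is Brownian, the discount rate is a positive constant, and $f$ is finite, strictly convex, differentiable and superlinear. The systems considered are purely backward, are stable in the supremum norm, and receive the utility through their terminal condition. Unless the penalty is relative entropy, every such system of $n$ equations has worst-case error at least $e^{-Cn}$ on a fixed, sufficiently large ball of bounded utilities. If moreover $f$ is real analytic, with $f''>0$ and $f'(0+)=-\infty$, some Lipschitz system of $n$ equations has error $O(e^{-cn})$. For these non-entropic penalties, accuracy $\varepsilon$ therefore takes exactly order $\log(1/\varepsilon)$ equations. Without discounting the lower bound fails, and every positive integer occurs as the size of a smallest exact system.

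**Key words:** Robust control, $f$-divergence, systems of BSDEs, time inconsistency, nonlinear widths.

**MSC Classification (2020):** 60H10, 93E20, 91B16, 41A46.

## 1 Introduction

An agent who distrusts a reference probability $P$ may evaluate a plan under the least favourable model $Q$, after charging each model a penalty for its distance to $P$. This criterion is especially tractable when its value solves a BSDE, since finitely many numbers then summarize the whole future at each date. We study how many numbers are needed when the penalty is an $f$-divergence.

**Literature review.** The discounted entropic penalty comes from the work of Hansen, Sargent and their coauthors [9]. Its value solves a scalar quadratic BSDE, as shown by Skiadas [16] and by Bordigoni, Matoussi and Schweizer [3]. Faidi, Matoussi and Mnif [8] extend the problem to discounted $f$-divergences and to time-consistent penalties. They obtain an optimal model for both classes, but a BSDE only for the second.

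Without discounting, the $f$-divergence criterion is an optimized certainty equivalent [2]. By Kupper and Schachermayer [11], law invariance and time consistency essentially force the entropic criterion. This is an obstruction to an exact recursion in the value alone. It does not address auxiliary equations, approximate recursions, or discounted criteria, which depend on the timing of information. Backhoff Veraguas and Tangpi [1] recover a dynamic description of optimized certainty equivalents through a partial differential equation with the density as an extra variable. For Markov decision processes, Rowland et al. [15] classify the finite families of expectations that obey an exact backward recursion; see also [12].

**Main contributions.** We determine how far the BSDE description of [8] can be carried over to the first class of penalties. With $S_t=e^{-\delta t}$, and $Z$ the density process of $Q$, the value of a total discounted utility $\xi$ is
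$$
V(\xi)=\inf_{Q\ll P}E\Big[Z_T\xi+\int_0^T\delta S_tf(Z_t)\,dt+S_Tf(Z_T)\Big].\tag{1.1}
$$
Consider a system of $n$ equations
$$
Y_t=G(\xi)+\int_t^Tg(s,Y_s,\mathcal Z_s)\,ds-\int_t^T\mathcal Z_s\,dW_s\tag{1.2}
$$
with output $H(Y_0)$. The data $G,g,H$ may depend on $f,\delta,T$ and on a bound $R$ for $|\xi|$, but not on $\xi$ itself. Let $e_n(R)$ be the least achievable worst-case error over $|\xi|\le R$. The admissible systems are specified in Definition 2.1 by stability, locality and a flow property. The driver may be random and need not be Lipschitz, and $H$ is arbitrary.

Let $\delta>0$, and let $f$ be continuous on $[0,\infty)$, strictly convex, differentiable on $(0,\infty)$ and superlinear. This covers the functions admitted in [8], and also the $\chi^2$ penalty. For relative entropy, $e_1(R)=0$. For every other such $f$, Theorem 2.1 gives constants $R_f$ and $C_f$, depending only on $f$, with
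$$
e_n(R)\ \ge\ \Big(\frac{1-e^{-\delta T}}2\Big)^{C_fn}\qquad(n\ge1,\ R\ge R_f).
$$
Thus either one equation is exact, or no finite system is exact and the error cannot decay faster than exponentially.

Theorem 3.1 shows that the exponential order is attained when $f$ is real analytic with $f''>0$ and $f'(0+)=-\infty$. We do not match the constants in the two exponents. Section 3.4 gives non-entropic penalties that have exact finite systems at $\delta=0$ and none at any $\delta>0$.

For the lower bound we postpone the resolution of one fixed lottery to different dates. The resulting dual value functions have second derivatives that are projections of a single planar measure along a narrow range of directions. As in limited-angle tomography [13], these projections can be combined, at exponential cost, into a sharply localized function. Its translates are well separated, and the Borsuk–Ulam theorem then produces two utilities that the system cannot distinguish.

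Section 2 proves the lower bound. Section 3 contains the upper bound, a comparison with earlier work and the example. Two deterministic lemmas are proved in the Appendix.

## 2 Class of general $f$-divergence penalties

### 2.1 The setting

Let $(\mathcal F_t)_{0\le t\le T}$ be the augmented filtration of a $d$-dimensional Brownian motion $W$, with $0<T<\infty$. Expectations are taken under $P$. Fix a constant $\delta\ge0$, and let $\mu$ be the probability measure on $[0,T]$ with $\mu([t,T])=S_t$. It has density $\delta S_t$ on $[0,T)$ and an atom of mass $S_T$ at $T$. We always assume:

**(F1)** $f:[0,\infty)\to\mathbb R$ is continuous, strictly convex and differentiable on $(0,\infty)$, with $f(1)=0$ and $f(z)/z\to\infty$ as $z\to\infty$.

For a bounded $\mathcal F_T$-measurable $\xi$, formula (1.1) reads
$$
V(\xi)=\inf_Z\Gamma(\xi,Z),\qquad \Gamma(\xi,Z)=E\Big[Z_T\xi+\int f(Z_t)\,\mu(dt)\Big],
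$$
where $Z$ ranges over the nonnegative martingales with $Z_0=1$. This is the problem of [8, Section 2], written under $P$ as in the proofs there. Their $\mathcal U^\delta_{0,T}$ is our $\xi$, and their weight $\beta$ is absorbed in $f$. Every bounded $\xi$ arises from a terminal utility alone.

Subtracting $f'(1)(z-1)$ from $f$ leaves $\Gamma$ unchanged, so we take $f'(1)=0$ and $f\ge0$. We call $f$ *entropic* if it then equals $\beta(z\log z-z+1)$ for some $\beta>0$.

Put $\mathcal B_R=\{\xi:\|\xi\|_\infty\le R\}$. For $\xi\in\mathcal B_R$ we have $\Gamma(\xi,1)\le R$ and $\Gamma(\xi,Z)\ge-R+S_TEf(Z_T)$. The infimum may therefore be restricted to martingales with
$$
Ef(Z_T)\le 2R/S_T.\tag{2.1}
$$

**Definition 2.1.** An *$n$-dimensional backward scheme* on $\mathcal B_R$ is a family of maps $Y_t:\mathcal B_R\to L^\infty(\mathcal F_t;\mathbb R^n)$, $0\le t\le T$, such that for each $t$:

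- **(D1)** $Y_t$ is continuous for the supremum norms;
- **(D2)** if $\xi=\xi'$ on $A\in\mathcal F_t$, then $Y_t(\xi)=Y_t(\xi')$ a.s. on $A$;
- **(D3)** if $Y_t(\xi)=Y_t(\xi')$ a.s., then $Y_0(\xi)=Y_0(\xi')$.

We set
$$
e_n(R)=\inf_{Y,H}\ \sup_{\xi\in\mathcal B_R}|V(\xi)-H(Y_0(\xi))|,
$$
the infimum being over all such schemes and all functions $H:\mathbb R^n\to\mathbb R$. This quantity is nonincreasing in $n$ and nondecreasing in $R$.

**Example 2.1.**

1. In (1.2), let $G$ be continuous. Let $g$ be progressively measurable and uniformly Lipschitz in its last two arguments, with $g(\cdot,0,0)$ bounded. Then $Y$ is bounded, and the standard estimate (see [6])
$$|Y_t(\xi)-Y_t(\xi')|^2\le C\,E\big[|G(\xi)-G(\xi')|^2\,\big|\,\mathcal F_t\big]$$
gives (D1) and (D2). Uniqueness on $[0,t]$ gives (D3).

2. For a time-consistent penalty as in [4, 8], with $Q^\eta$ the model of Girsanov kernel $\eta$, put
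$$Y_t(\xi)=\operatorname*{ess\,inf}_\eta E_{Q^\eta}\Big[\xi+\beta\int_t^TS_sh(\eta_s)\,ds\,\Big|\,\mathcal F_t\Big].$$
This map is local and $1$-Lipschitz, and dynamic programming gives (D3). For $h(\eta)=|\eta|^2/2$, its initial value is (1.1) with $f$ entropic [3]. Hence $e_1(R)=0$ for entropic $f$.

**Remark 2.1.** In a coupled forward-backward system, the forward state can carry information about $\xi$ outside the event $A$ in (D2). Such systems are not covered by our lower bound.

### 2.2 Delayed lotteries

We begin with a family of utilities whose values can be computed almost exactly.

Let $v$ be continuous, strictly convex and superlinear on $[0,\infty)$, and differentiable on $(0,\infty)$. Its conjugate $v^*(x)=\sup_{z\ge0}(xz-v(z))$ is finite and $C^1$, and the maximizer is
$$
(v^*)'(x)=\operatorname{Leb}\{z>0:v'(z)\le x\}.\tag{2.2}
$$
Write $\phi=f^*$ and $\psi=\phi'$. The function $\psi$ is continuous and nondecreasing, and is strictly increasing where it is positive. Moreover $\psi(-\infty)=0$, $\psi(0)=1$ and $\psi(+\infty)=\infty$.

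For $0<b\le1$ define
$$
\phi_b(x)=\frac1{2b}\int_{-b}^b\phi(x-a)\,da,\qquad\psi_b=\phi_b',\qquad f_b(z)=\sup_x\,(xz-\phi_b(x)).
$$
For $b=0$ these symbols mean $\phi$, $\psi$ and $f$. If $b>0$, then $\psi_b'(x)=(\psi(x+b)-\psi(x-b))/(2b)$ is continuous, and it is positive wherever $\psi_b>0$. Hence $f_b'=\psi_b^{-1}$ is $C^1$ on $(0,\infty)$. Also $f_b$ is continuous on $[0,\infty)$, with $f_b(0)=f(0)$ and $f_b^*=\phi_b$. From $\psi(x-b)\le\psi_b(x)\le\psi(x+b)$ we get
$$
|f_b'-f'|\le b.\tag{2.3}
$$

The next lemma is a form of Pratt's characterization of a constant risk premium [14] that needs no smoothness assumption.

**Lemma 2.1.** *If $f$ is not entropic, there are $b\in(0,1]$ and $z_0>0$ such that $f''(z_0)$ exists and differs from $f_b''(z_0)$.*

*Proof.* Suppose not. Since $f'$ is differentiable almost everywhere, the continuous functions $f_b''$, $0<b\le1$, all coincide. Thus $f_b'-f_{b'}'$ is constant. Letting $b'\to0$ and using (2.3), we find $f_b'=f'-c_b$ with $|c_b|\le b$. By (2.2),
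$$\psi_b(x)=\psi(x+c_b)\qquad(x\in\mathbb R).$$
Since $\psi_b$ has one more derivative than $\psi$, the function $\psi$ is smooth. Therefore
$$\psi(x+c_b)-\psi(x)=\tfrac16b^2\psi''(x)+o(b^2)\qquad(b\to0).$$
At a point where $\psi'\neq0$, this shows that $6c_b/b^2$ has a finite limit $k$. The same expansion then gives $\psi''=k\psi'$ everywhere. The conditions $\psi(-\infty)=0$ and $\psi(0)=1$ force $\psi(x)=e^{kx}$ with $k>0$, so $f$ is entropic. $\square$

Fix $b\in[0,1]$. For $\lambda\in[0,1]$ put
$$
v_\lambda=(1-\lambda)f+\lambda f_b,\qquad u_\lambda=v_\lambda^*,\qquad r=f_b'-f'.
$$
Then $v_\lambda'=f'+\lambda r$, and (2.2)–(2.3) give
$$
\psi(x-1)\le u_\lambda'(x)\le\psi(x+1).\tag{2.4}
$$

Let $I=[S_T,(1+S_T)/2]$. For $\lambda\in I$, let $\sigma(\lambda)$ be the last $t\le T$ with $S_t=\lambda$. Take $\tau>0$ with $3\tau\le\min_I\sigma$. Let $B_\lambda$ be a function of $W_{\sigma(\lambda)}-W_{\sigma(\lambda)-\tau}$ that is uniformly distributed on $[-b,b]$. A *delayed lottery* is a variable
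$$\xi=a+\lambda B_\lambda,$$
where $a$ and $\lambda$ are $\mathcal F_{2\tau}$-measurable, $a$ is bounded, and $\lambda$ takes finitely many values in $I$.

**Lemma 2.2.** *For every $L'>0$ there is $C=C(f,\delta,T,L')$ with the following property. For every delayed lottery with $|a|\le L'$ and every real $x$ with $|x|\le L'$,*
$$V(\xi)\ge x-Eu_\lambda(x-a)-C\tau.$$
*If $Eu_\lambda'(x-a)=1$, then also $V(\xi)\le x-Eu_\lambda(x-a)+C\tau$.*

*Proof.* Write $\sigma=\sigma(\lambda)$ and $B=B_\lambda$. Both $\sigma-\tau$ and $\sigma$ are stopping times known at time $2\tau$. The variable $B$ is $\mathcal F_\sigma$-measurable and independent of $\mathcal F_{\sigma-\tau}$.

Let $Z$ satisfy (2.1) with $R=L'+1$, and put $\zeta=Z_{2\tau}$. Since $\mu([2\tau,\sigma))=S_{2\tau}-\lambda$ and $\mu([\sigma,T])=\lambda$, Jensen's inequality gives
$$
\Gamma(\xi,Z)\ge E\big[a\zeta+(S_{2\tau}-\lambda)f(\zeta)+\lambda\big(BZ_\sigma+f(Z_\sigma)\big)\big].\tag{2.5}
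$$
For rational $y$ we have $BZ_\sigma+f(Z_\sigma)\ge yZ_\sigma-\phi(y-B)$. Conditioning and taking the supremum over $y$ yields
$$
E[BZ_\sigma+f(Z_\sigma)\mid\mathcal F_{2\tau}]\ge f_b(\zeta).\tag{2.6}
$$
Hence $\Gamma(\xi,Z)\ge E[a\zeta+v_\lambda(\zeta)]-2\delta\tau Ef(Z_T)$. The first claim follows from $E\zeta=1$ and
$$
a\zeta+v_\lambda(\zeta)\ge x\zeta-u_\lambda(x-a).\tag{2.7}
$$

For the second claim take $\zeta=u_\lambda'(x-a)$. Define $Z_T=\psi(f_b'(\zeta)-B)$ on $\{\zeta>0\}$, and $Z_T=0$ elsewhere. Then $0\le Z_T\le\psi(2L'+3)$ and $E[Z_T|\mathcal F_{\sigma-\tau}]=\zeta$. The associated martingale starts at $1$, equals $\zeta$ on $[2\tau,\sigma-\tau]$, and equals $Z_T$ on $[\sigma,T]$.

For this choice, (2.6) and (2.7) are equalities. The two sides of (2.5) differ by at most $C\tau$, because $f(Z)$ is bounded and $[0,2\tau)\cup(\sigma-\tau,\sigma)$ has $\mu$-mass at most $3\delta\tau$. $\square$

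### 2.3 An antipodal argument

We now turn linear independence of translates of the $u_\lambda$ into a lower bound for every scheme. The tool is the Borsuk–Ulam theorem: a continuous map from the unit sphere of a norm on $\mathbb R^{n+1}$ into $\mathbb R^n$ takes the same value at two antipodal points. This use of it comes from the theory of nonlinear widths [5].

**Proposition 2.1.** *Let $L\ge1$, $\lambda_1,\dots,\lambda_D\in I$ and $x_0,\dots,x_n\in[-L,L]$. For $0\le l\le n$ and $1\le j\le D$, let $g_{lj}$ be continuous and supported in $[-L,L]$, with $|g_{lj}|\le1$ and $\int g_{lj}=0$. Suppose that the matrix*
$$\mathsf A_{il}=\frac1D\sum_{j=1}^D(g_{lj}*u_{\lambda_j})(x_i)$$
*satisfies $|\mathsf A\theta|_\infty\ge\gamma|\theta|_1$ for all $\theta\in\mathbb R^{n+1}$, where $\gamma>0$. Then*
$$
e_n(R)\ge\frac{\gamma}{8L\,\psi(2L+1)\,(n+1)}\qquad\text{for }R=L+2+\max\{|f'(\tfrac12)|,f'(2)\}.
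$$

*Proof.* Fix a scheme $Y$ on $\mathcal B_R$, a function $H$, and a small $\tau$.

*First step: a sphere of utilities.* Let $\Sigma=\{\theta:|\theta|_1=1\}$. For $\theta\in\Sigma$, let $q_{\theta,j}$ be the quantile function of the probability density
$$\frac1{2L}\Big(1+\frac12\sum_l\theta_lg_{lj}\Big)\quad\text{on }[-L,L].$$
These densities are at least $1/(4L)$, so $\|q_{\theta,j}-q_{\theta',j}\|_\infty\le2L|\theta-\theta'|_1$.

Let $(J,\Upsilon)$ be a function of $W_{2\tau}-W_\tau$ that is uniform on $\{1,\dots,D\}\times(0,1)$. Put
$$
\xi_\theta=q_{\theta,J}(\Upsilon)+\lambda_JB_{\lambda_J},\qquad F_\theta(x)=E\,u_{\lambda_J}\big(x-q_{\theta,J}(\Upsilon)\big).
$$
By construction and by (2.4),
$$
F_\theta(x_i)-F_{-\theta}(x_i)=\frac{(\mathsf A\theta)_i}{2L},\qquad0\le F_\theta'(x_i)\le\psi(2L+1).\tag{2.8}
$$

*Second step: antipodal points.* By (D1), the map $\theta\mapsto Y_\tau(\xi_\theta)$ is uniformly continuous from $\Sigma$ into $L^\infty$. Choose versions on a countable dense set and extend them by continuity. This gives a version $y(\omega,\theta)$ that is $\mathcal F_\tau$-measurable in $\omega$ and continuous in $\theta$. For every $\mathcal F_\tau$-measurable $\Sigma$-valued $\vartheta$,
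$$
Y_\tau(\xi_\vartheta)=y(\cdot,\vartheta).\tag{2.9}
$$
Indeed, (D2) gives this when $\vartheta$ takes finitely many values. The general case follows from (D1) by uniform approximation.

Let $\Sigma_i=\{\theta\in\Sigma:(\mathsf A\theta)_i\ge\gamma\}$. Let $A_i\in\mathcal F_\tau$ be the event that $y(\cdot,\theta)=y(\cdot,-\theta)$ for some $\theta$ in the compact set $\Sigma_i$. Every antipodal pair meets some $\Sigma_i$, so the Borsuk–Ulam theorem shows that the $A_i$ cover $\Omega$. Fix $i$ with $P(A_i)\ge1/(n+1)$.

Since $\mathcal F_\tau$ is atomless, there is $A\subset A_i$ in $\mathcal F_\tau$ with
$$P(A)=p:=\frac1{2\psi(2L+1)(n+1)}.$$
On $A$, select measurably a point $\vartheta\in\Sigma_i$ with $y(\cdot,\vartheta)=y(\cdot,-\vartheta)$, for instance the lexicographically least one. Extend $\vartheta$ by a constant outside $A$.

*Third step: separation of the values.* Choose $a_0\in\mathbb R$ such that
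$$
E[\mathbf 1_AF_\vartheta'(x_i)]+(1-p)\,\frac1D\sum_ju_{\lambda_j}'(x_i-a_0)=1.\tag{2.10}
$$
By (2.8), the required value of the average lies in $[\frac12,2]$. By (2.4), such an $a_0$ exists and satisfies $|a_0|\le R-1$. The delayed lotteries
$$\xi^\pm=\xi_{\pm\vartheta}\mathbf 1_A+(a_0+\lambda_JB_{\lambda_J})\mathbf 1_{A^c}$$
belong to $\mathcal B_R$. By (D2) and (2.9), $Y_\tau(\xi^+)=Y_\tau(\xi^-)$. Hence $Y_0(\xi^+)=Y_0(\xi^-)$ by (D3).

Apply Lemma 2.2 at $x=x_i$. We use its lower bound for $\xi^-$ and, thanks to (2.10), its upper bound for $\xi^+$. Since $(J,\Upsilon)$ is independent of $\mathcal F_\tau$,
$$
V(\xi^-)-V(\xi^+)\ge E\big[\mathbf 1_A(F_\vartheta-F_{-\vartheta})(x_i)\big]-2C\tau\ge\frac{p\gamma}{2L}-2C\tau.
$$
The common output $H(Y_0(\xi^\pm))$ therefore misses one of the two values by at least $p\gamma/(4L)-C\tau$. Let $\tau\to0$. $\square$

### 2.4 Non-existence of a finite BSDE description

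To construct the matrix $\mathsf A$ we need an approximation by ridge functions with nearly parallel directions. It is proved in the Appendix.

**Lemma 2.3.** *Let $\Phi(x,y)=\iint\widehat\Phi(k,k')e^{i(kx+k'y)}\,dk\,dk'$, where $\widehat\Phi$ is real, even and smooth, with compact support disjoint from $\{k=0\}$. There are an integer $\ell\ge2$ and a constant $C$, depending only on $\Phi$, with the following property.*

*Let $N\ge1$ be an integer and $D=\ell N$. Let $\lambda_1<\dots<\lambda_D$ be equally spaced in $[0,1]$, with $\lambda_D-\lambda_1=\Delta$. Then there are smooth real functions $\chi_j$, supported in $[-3\ell,3\ell]$, such that $\|\chi_j''\|_\infty\le(C/\Delta)^D$ and*
$$
\Big|\sum_{j=1}^D\chi_j(x+\lambda_jy)-\Phi(Nx,Ny)\Big|\le CN^{-3}\qquad(x\in\mathbb R,\ |y|\le2).
$$

**Theorem 2.1.** *Assume (F1) and that $f$ is not entropic. There are constants $R_f,C_f$, depending only on $f$, such that for all $\delta>0$, $T>0$, $n\ge1$ and $R\ge R_f$,*
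$$e_n(R)\ge\Big(\frac{1-e^{-\delta T}}2\Big)^{C_fn}.$$
*In particular, no finite-dimensional backward scheme computes $V$ on $\mathcal B_R$.*

*Proof.* All constants below depend only on $f$. Take $b$ and $z_0$ from Lemma 2.1, and put
$$X=f'-f'(z_0),\qquad\varrho=r-r(z_0).$$
Both functions are differentiable at $z_0$. Moreover $\varrho'(z_0)\ne0$ and $|\varrho|\le2$.

*First step: the test function.* Choose $\widehat\Phi\ge0$ as in Lemma 2.3, positive at the point $(\varrho'(z_0),-X'(z_0))$. This is possible because the first coordinate is nonzero. The integral of $\Phi$ along a line through the origin is a positive multiple of the integral of $\widehat\Phi$ along the orthogonal line. We may therefore normalize $\Phi$ so that
$$
\int_{\mathbb R}\Phi\big(tX'(z_0),t\varrho'(z_0)\big)\,dt=3.\tag{2.11}
$$

Apply Lemma 2.3 with $\lambda_1,\lambda_D$ the endpoints of $I$, so that $\Delta=(1-S_T)/2$. Set $c_j=f'(z_0)+\lambda_jr(z_0)$ and
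$$\Psi(x)=\sum_j(\chi_j''*u_{\lambda_j})(x+c_j).$$
For $\chi\in C_c^\infty$, (2.2) and Fubini's theorem give $(\chi''*u_\lambda)(x)=\int_0^\infty\chi(x-v_\lambda'(z))\,dz$. Hence
$$\Psi(x)=\int_0^\infty\sum_j\chi_j\big(x-X(z)-\lambda_j\varrho(z)\big)\,dz.$$
Define $z_1$ by $X(z_1)=3\ell+3$. For $|x|\le1$ the integrand vanishes when $z>z_1$, so
$$
\Psi(x)=\int_0^{z_1}\Phi\big(N(x-X(z)),-N\varrho(z)\big)\,dz+O(N^{-3}).\tag{2.12}
$$

*Second step: $\Psi$ is localized.* On some neighbourhood of $z_0$ we have $|X(z)|\le C|z-z_0|$ and $|\varrho(z)|\ge|z-z_0|/C$. Since $X$ is strictly increasing, there is $\rho\in(0,1)$ with $|X|\ge2\rho$ outside this neighbourhood. Treating the two regions separately, we obtain $c>0$ such that
$$|x-X(z)|+|\varrho(z)|\ge c\,(|x|+|z-z_0|)\qquad(|x|\le\rho,\ 0<z\le z_1).$$
As $\Phi$ is a Schwartz function, the integrand in (2.12) is bounded in modulus by $C(1+N|x|+N|z-z_0|)^{-3}$. Consequently
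$$
N|\Psi(x)|\le C_0(1+N|x|)^{-2}\qquad(|x|\le\rho).\tag{2.13}
$$
At $x=0$, substitute $z=z_0+t/N$. Dominated convergence and (2.11) give $N\Psi(0)\to3$. The convergence is uniform in $\delta$ and $T$, because the integral in (2.12) does not involve them.

*Third step: a diagonally dominant matrix.* Choose $K>0$ with $2C_0\sum_{i\ge1}(Ki)^{-2}\le1$. Choose an integer $N_0\ge K/\rho$ such that $N\Psi(0)\ge2$ whenever $N\ge N_0$. Given $n$, take $N=N_0n$ and $x_i=iK/N$. By (2.13),
$$
\Psi(0)-\sum_{0<|i|\le n}|\Psi(x_i)|\ge\frac1N.\tag{2.14}
$$
Let $\mathsf M=(C/\Delta)^D$ be the bound of Lemma 2.3, and define
$$g_{lj}(a)=\mathsf M^{-1}\chi_j''(a+c_j-x_l),\qquad0\le l\le n.$$
These functions are admissible in Proposition 2.1 with $L=3\ell+|f'(z_0)|+2$, and $\mathsf A_{il}=\Psi(x_{i-l})/(D\mathsf M)$. Using (2.14) in a row $i$ where $|\theta_i|$ is largest, we get
$$|\mathsf A\theta|_\infty\ge\frac{|\theta|_1}{(n+1)ND\mathsf M}.$$
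Since $L$ depends only on $f$, so does the radius $R_f$ given by Proposition 2.1. That proposition yields
$$e_n(R_f)\ge c\,n^{-4}(\Delta/C)^{\ell N_0n}.$$
Because $\Delta\le\frac12$, the right-hand side is at least $\Delta^{C_fn}$ for a suitable $C_f$. $\square$

## 3 Class of analytic penalties

We now show that the exponential order in Theorem 2.1 cannot be improved. In Sections 3.1 and 3.2 we fix $\delta>0$ and $R>0$, and assume in addition:

**(F2)** $f$ is real analytic on $(0,\infty)$, with $f''>0$ and $f'(0+)=-\infty$.

Then $\psi$ is real analytic on $\mathbb R$, with $\psi>0$ and $\psi'>0$. Constants may now depend on $f,\delta,T$ and $R$.

### 3.1 Estimates for the dual value function

In the conjugate variable, a period of $\mu$-mass $m>0$ acts through the operator
$$\mathcal T_mu(x)=\inf_{y\in\mathbb R}\{u(x-my)+m\phi(y)\},$$
and the arrival of information acts by averaging. We construct a class of analytic functions preserved by both operations.

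Given $\rho,B>0$, let $\mathcal O=\{x\in\mathbb C:|\operatorname{Re}x|<R+2,\ |\operatorname{Im}x|<\rho\}$. For $M\in[S_T,1]$, let $\mathcal C_M$ be the set of convex $u\in C^1(\mathbb R)$ with the following two properties.

**(a)** For all real $x$,
$$M\phi\Big(\frac{x-R}M\Big)\le u(x)\le M\phi\Big(\frac{x+R}M\Big),\qquad\psi\Big(\frac{x-R}M\Big)\le u'(x)\le\psi\Big(\frac{x+R}M\Big).$$

**(b)** The restriction of $u$ to $\mathcal O\cap\mathbb R$ extends holomorphically to $\mathcal O$, and $|u''-B|\le B$ there.

These conditions are convex, and they bound the extensions uniformly. Hence $\mathcal C_M$ is stable under averaging with respect to probability measures.

**Lemma 3.1.** *One can choose $\rho$, $B$, a constant $C$, and a compact rectangle $\mathcal Q\subset\mathbb C$ near which $f$ is holomorphic, such that:*

1. *$S_T\phi((\cdot-a)/S_T)\in\mathcal C_{S_T}$ for $|a|\le R$.*
2. *If $u\in\mathcal C_M$, then $u'(\mathcal O)\subset\mathcal Q$ and $|u|\le C$ on $\mathcal O$.*
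3. *If $u\in\mathcal C_M$ and $M+m\le1$, then $\mathcal T_mu\in\mathcal C_{M+m}$ and*
$$\sup_{\mathcal O}|\mathcal T_mu-u+mf(u')|\le Cm^2.$$
*For real $x$, the infimum defining $\mathcal T_mu(x)$ is attained at $y=f'((\mathcal T_mu)'(x))$, and $u'(x-my)=\psi(y)$.*

We postpone the proof to the Appendix.

Let $\xi\in\mathcal B_R$ and $t_i=iT/k$ for $0\le i\le k$. Put $m_i=S_{t_i}-S_{t_{i+1}}$ for $i<k$, and $m_k=S_T$. Define random functions by
$$
u_k(x)=S_T\phi\Big(\frac{x-\xi}{S_T}\Big),\qquad\bar u_i=E[u_{i+1}|\mathcal F_{t_i}],\qquad u_i=\mathcal T_{m_i}\bar u_i.
$$
The conditional expectations are taken with regular conditional laws on $C^1(\mathbb R)$. By Lemma 3.1, $u_i\in\mathcal C_{S_{t_i}}$ and $\bar u_i\in\mathcal C_{S_{t_{i+1}}}$ almost surely.

**Lemma 3.2.** *We have $\big|V(\xi)-\max_{|x|\le R}(x-u_0(x))\big|\le C/k$.*

*Proof.* The function $u_0$ is deterministic. By (a), there is $x_0\in[-R,R]$ with $u_0'(x_0)=1$, and it maximizes $x-u_0(x)$. Define recursively
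$$y_i=f'(u_i'(x_i)),\qquad x_{i+1}=x_i-m_iy_i.$$
Each $y_i$ is $\mathcal F_{t_i}$-measurable, and is bounded by (a). Lemma 3.1 and the formula for $u_k$ show that $(\psi(y_i))_i$ is a martingale starting at $1$, and that
$$\sum_{i=0}^km_iy_i=x_0-\xi,\qquad u_0(x_0)=E\sum_{i=0}^km_i\phi(y_i).$$
For every density process $Z$ it follows that
$$
\Gamma^k(Z):=E\Big[Z_T\xi+\sum_im_if(Z_{t_i})\Big]=x_0+E\sum_im_i\big(f(Z_{t_i})-y_iZ_{t_i}\big)\ge x_0-u_0(x_0).
$$
Equality holds for $Z_T=\psi(y_k)$. Comparison with $Z=1$ shows that this minimizer satisfies (2.1). Finally, $t\mapsto Ef(Z_t)$ is nondecreasing and vanishes at $0$, so
$$\Gamma^k(Z)\le\Gamma(\xi,Z)\le\Gamma^k(Z)+\frac{\delta T}k\,Ef(Z_T).\qquad\square$$

### 3.2 BSDE description with exponentially small error

**Theorem 3.1.** *Assume (F1) and (F2), and let $\delta>0$ and $R>0$. There are $c,C>0$ such that $e_n(R)\le Ce^{-cn}$ for all $n\ge1$. This bound is achieved by systems (1.2) whose driver is deterministic, bounded, Lipschitz in $Y$ and independent of $\mathcal Z$.*

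*Proof.* We truncate a power series expansion of the dual value function. The truncation order used in the driver decreases as we go backward in time, and this controls the amplification of errors.

*First step: the system.* Let $\Theta_0$ map the open unit disc $\mathbb D$ conformally onto $\mathcal O$. Choose $q<1$ with $[-R,R]\subset\Theta_0(q\mathbb D)$. Write $\Theta(\zeta)=\Theta_0(q\zeta)$ and $\hat u=u\circ\Theta$.

Let $\|\cdot\|$ be the $L^2$ norm on the unit circle. Let $\Pi_N$ be the orthogonal projection onto the space $\mathcal P_N\cong\mathbb R^{2N}$ of complex polynomials of degree less than $N$. Let $\tilde f$ be the composition of $f$ with the nearest-point projection onto $\mathcal Q$. It is bounded and Lipschitz on $\mathbb C$. Define
$$F_N(p)=\tilde f\big((\Pi_Np)'/\Theta'\big).$$
Differentiation has norm at most $N$ on $\mathcal P_N$, and $1/\Theta'$ is bounded on the circle. Therefore
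$$
\|F_N(p_1)-F_N(p_2)\|\le C_1N\|p_1-p_2\|.\tag{3.1}
$$
For $u\in\mathcal C_M$, Cauchy's estimates bound the $j$th Taylor coefficient of $\hat u$ by $Cq^j$. Since $u'(\mathcal O)\subset\mathcal Q$, there is $c_0>0$ with
$$
\|\hat u-\Pi_N\hat u\|+\|F_N(\hat u)-f(u'\circ\Theta)\|\le Ce^{-2c_0N}.\tag{3.2}
$$

Fix $N$. Put $K=C_1\delta/c_0$ and $N(t)=\lceil Ne^{-K(T-t)}\rceil$. Consider the $\mathcal P_N$-valued BSDE
$$
Y_t=\Pi_N\Big[S_T\phi\Big(\frac{\Theta-\xi}{S_T}\Big)\Big]-\int_t^T\delta S_s\,\Pi_NF_{N(s)}(Y_s)\,ds-\int_t^T\mathcal Z_s\,dW_s,\tag{3.3}
$$
with output function
$$H(p)=\max_{|x|\le R}\big(x-\operatorname{Re}p(\Theta^{-1}(x))\big).$$
By Example 2.1, (3.3) is a $2N$-dimensional backward scheme.

*Second step: the Euler approximation.* Define $Y^k_k=\Pi_N\hat u_k$ and
$$\bar Y_i=E[Y^k_{i+1}|\mathcal F_{t_i}],\qquad Y_i^k=\bar Y_i-m_i\Pi_NF_{N(t_i)}(\bar Y_i).$$
For fixed $N$, we have $Y_0^k\to Y_0$ as $k\to\infty$. To see this, insert $(Y_{t_i})$ into the recursion. Since $t\mapsto Y_t$ is uniformly continuous in $L^2(P)$, the defect at step $i$ is $m_i\,o(1)$ in $L^2(P)$, uniformly in $i$. The only exceptions are the at most $2N$ steps meeting a jump of $N(\cdot)$, where it is $O(m_i)$. The defects sum to $o(1)$, and the discrete Gronwall lemma applies.

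*Third step: the error.* Let $d_i=\operatorname{ess\,sup}\|Y_i^k-\Pi_N\hat u_i\|$, so that $d_k=0$. Note that $F_{N(t)}\circ\Pi_N=F_{N(t)}$. Lemma 3.1, (3.1) and (3.2) give
$$d_i\le\big(1+C_1m_iN(t_i)\big)d_{i+1}+Cm_ie^{-2c_0N(t_i)}+Cm_i^2\qquad(i<k).$$
By the choice of $K$,
$$C_1\sum_{j<i}m_jN(t_j)\le C_1\delta\int_0^{t_i}N(s)\,ds\le c_0N(t_i)+C_1\delta T.$$
Iterating the recursion, we obtain
$$d_0\le C\sum_{i<k}e^{c_0N(t_i)}\big(m_ie^{-2c_0N(t_i)}+m_i^2\big)\le Ce^{-c_0N(0)}+Ce^{c_0N}/k.$$
On the compact set $\Theta^{-1}([-R,R])\subset\mathbb D$, Cauchy's formula bounds a function holomorphic near $\overline{\mathbb D}$ by a constant times its norm $\|\cdot\|$. Lemma 3.2 and (3.2) therefore give
$$|V(\xi)-H(Y_0^k)|\le C\big(d_0+e^{-2c_0N}+1/k\big).$$
Letting $k\to\infty$ yields $|V(\xi)-H(Y_0)|\le C\exp(-c_0e^{-KT}N)$, uniformly on $\mathcal B_R$. For $n\ge2$ take $N=\lfloor n/2\rfloor$. For $n=1$ take $H=0$. $\square$

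Theorems 2.1 and 3.1 together determine the order of the number of equations needed.

**Corollary 3.1.** *Assume (F1), (F2) and $\delta>0$, and let $f$ be non-entropic. For each $R\ge R_f$ there are $c,C>0$ such that, for all small $\varepsilon>0$,*
$$c\log(1/\varepsilon)\le\min\{n:e_n(R)\le\varepsilon\}\le C\log(1/\varepsilon).$$

### 3.3 A comparison with related results

When $\delta=0$, Fenchel's inequality gives the optimized certainty equivalent of Ben-Tal and Teboulle [2]:
$$
V(\xi)=\sup_x\{x-E\phi(x-\xi)\}.\tag{3.4}
$$
The optimal density is $\psi(x-\xi)$, with $x$ chosen so that its mean is $1$. In this case exact systems are governed by the translates of $\phi$.

**Proposition 3.1.** *Assume (F1) and $\delta=0$. Let $\mathcal E=\operatorname{span}\{\phi(\cdot-a)-\phi:a\in\mathbb R\}$. Then $e_n(R)=0$ for all $R$ if and only if $\dim\mathcal E\le n$. In that case a system with zero driver is exact.*

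*Proof.* Suppose that $\mathcal E$ has a basis $\phi_1,\dots,\phi_m$ with $m\le n$. Write $\phi(\cdot-a)=\phi+\sum_jG_j(a)\phi_j$. Evaluation at $m$ suitable points shows that $G$ is continuous. By (3.4), $V(\xi)$ is a function of the initial value of $Y_t=E[G(\xi)|\mathcal F_t]$.

Suppose now that $\dim\mathcal E>n$. Every element of $\mathcal E$ is a pointwise limit of elements of the space $\{g*\phi:g\in C_c(\mathbb R),\ \int g=0\}$. Finite-dimensional spaces are closed under pointwise limits, so this space also has dimension greater than $n$. Hence there are such functions $g_0,\dots,g_n$, bounded by $1$, and points $x_0,\dots,x_n$, for which the matrix $((g_l*\phi)(x_i))$ is invertible. Apply Proposition 2.1 with $b=0$, $D=1$ and $L$ large. $\square$

Finite-dimensional translation-invariant spaces consist of exponential polynomials [7]. Proposition 3.1 is thus the counterpart, for our schemes, of the classifications in [12, 15]. Those concern exact recursions for expectations, and [15] also gives upper bounds for approximate recursions. Theorem 2.1 allows nonlinear statistics, bounds the error from below, and applies even when $\mathcal E$ is finite-dimensional. Discounting also acts differently there: in [15] it dilates the return and excludes exponentials, whereas here it acts through $\mathcal T_m$ and spares only the entropy.

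The equation of [1] has an unknown that is a function of the density variable, so it is infinite-dimensional in the sense of Definition 2.1. Corollary 3.1 measures how far a function-valued state can be compressed in the discounted problem. The Borsuk–Ulam theorem has also been used by Yanç [17] to bound the dimension of a continuous memory in a different dynamic model of ambiguity.

### 3.4 Example: sums of exponentials

For an integer $m\ge1$, let
$$\psi(x)=\frac1m\sum_{j=1}^me^{jx},\qquad f(z)=\int_1^z\psi^{-1}(s)\,ds.$$
Then (F1) and (F2) hold, as do the assumptions on $f$ in [8]. The space $\mathcal E$ is spanned by $e^x,\dots,e^{mx}$. At $\delta=0$, the smallest system that is exact on all bounded utilities therefore has $m$ equations. One such system is $Y_t^j=E[e^{-j\xi}|\mathcal F_t]$, $1\le j\le m$.

For instance, $m=2$ gives $f'(z)=\log\frac{\sqrt{1+8z}-1}2$ and
$$V(\xi)=\sup_x\Big\{x+\tfrac34-\tfrac12e^xY_0^1-\tfrac14e^{2x}Y_0^2\Big\}.$$
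For every $m\ge2$ and every $\delta>0$, however small, no finite system is exact on $\mathcal B_{R_f}$. Accuracy $\varepsilon$ on that ball takes order $\log(1/\varepsilon)$ equations.

## 4 Appendix

### 4.1 Proof of Lemma 2.3

Choose $\Lambda\ge1$ such that $|k|\le\Lambda$ and $|k'|\le\Lambda|k|$ on the support of $\widehat\Phi$. The substitution $k'=\lambda k$ gives the plane wave decomposition
$$\Phi(x,y)=\int_{-\Lambda}^\Lambda K_\lambda(x+\lambda y)\,d\lambda,\qquad K_\lambda(s)=\int\widehat\Phi(k,\lambda k)\,|k|\,e^{iks}\,dk.$$
The functions $K_\lambda$ are real. Their amplitudes are smooth, because $\widehat\Phi$ vanishes near $k=0$. Uniformly in $|\lambda|\le\Lambda$, we thus have $|K_\lambda(s)|\le C|s|^{-3}$ and $\|K_\lambda^{(m)}\|_\infty\le C\Lambda^m$ for all $m\ge0$.

Fix an integer $\ell\ge4e(\Lambda+2)^2$. We use a cutoff of Ehrenpreis type [10, Chapter 1]. Let $\eta$ be the convolution of

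- the indicator function of $[-2\ell,2\ell]$,
- $D$ copies of the uniform density on $[-\frac1{2N},\frac1{2N}]$, and
- a smooth probability density supported in $[-\ell/2,\ell/2]$.

Then $0\le\eta\le1$, $\eta=1$ on $[-\ell,\ell]$, and $\eta$ is supported in $[-3\ell,3\ell]$. Putting each derivative on a different uniform density shows that $\|\eta^{(m)}\|_\infty\le(2N)^m$ for $m\le D$. Hence $\kappa_\lambda(s)=\eta(s)K_\lambda(Ns)$ satisfies
$$
|\kappa_\lambda(s)-K_\lambda(Ns)|\le CN^{-3},\qquad\|\kappa_\lambda^{(m)}\|_\infty\le C\big((\Lambda+2)N\big)^m\quad(m\le D).\tag{4.1}
$$

Let $\mathsf L_1,\dots,\mathsf L_D$ be the Lagrange polynomials of the nodes $\lambda_j$. Interpolate $\nu\mapsto\kappa_\lambda(x+\nu y)$ at these nodes and evaluate at $\nu=\lambda$. For $|y|\le2$, the remainder formula and $D!\ge(D/e)^D$ give
$$
\Big|\kappa_\lambda(x+\lambda y)-\sum_j\mathsf L_j(\lambda)\kappa_\lambda(x+\lambda_jy)\Big|\le C\,\frac{\big(2(\Lambda+2)N\big)^D(\Lambda+1)^D}{D!}\le C2^{-D}.\tag{4.2}
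$$
Define $\chi_j(s)=\int_{-\Lambda}^\Lambda\mathsf L_j(\lambda)\kappa_\lambda(s)\,d\lambda$. Integrating (4.1) and (4.2) in $\lambda$ proves the approximation.

Finally, for $|\lambda|\le\Lambda$,
$$|\mathsf L_j(\lambda)|\le\frac{\big((\Lambda+1)(D-1)/\Delta\big)^{D-1}}{(j-1)!\,(D-j)!}\le\Big(\frac{2e(\Lambda+1)}\Delta\Big)^{D-1}.$$
Together with (4.1) for $m=2$, this gives $\|\chi_j''\|_\infty\le(C/\Delta)^D$ after enlarging $C$. $\square$

### 4.2 Proof of Lemma 3.1

*Choice of the constants.* Let $\mathcal J=[-(2R+2)/S_T,(2R+2)/S_T]$ and $B=S_T^{-1}\max_{\mathcal J}\psi'$. Let $\mathcal Q$ be a compact rectangle, symmetric about the real axis, that contains $\psi(\mathcal J)$ in its interior. Take it so close to $\psi(\mathcal J)$ that $f$ is holomorphic near $\mathcal Q$ and $\operatorname{Re}f''>0$ on $\mathcal Q$. Then choose $\rho$ so small that:

- the $2B\rho$-neighbourhood of $\psi(\mathcal J)$ lies in $\mathcal Q$;
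- $2B\rho\max_{\mathcal Q}|f''|\le1$;
- $\phi$ is holomorphic near $\{\operatorname{Re}y\in\mathcal J,\ |\operatorname{Im}y|\le\rho/S_T\}$, and $|\psi'/S_T-B|\le B$ on this set.

The last condition can be met because $\psi'/S_T$ maps $\mathcal J$ into $(0,B]$. It gives assertion 1.

Let $u\in\mathcal C_M$ and $w\in\mathcal O$. Then $u'(\operatorname{Re}w)\in\psi(\mathcal J)$ by (a), and $|u'(w)-u'(\operatorname{Re}w)|\le2B\rho$ by (b). Hence $u'(w)\in\mathcal Q$. Since (a) bounds $u(0)$, assertion 2 follows.

*Assertion 3 on the real line.* The function $y(w)=f'(u'(w))$ is continuous and nondecreasing. So for each real $x$ the equation
$$
w+m\,y(w)=x\tag{4.3}
$$
has exactly one real solution $w$. The point $y(w)$ satisfies the first-order condition $\psi(y)=u'(x-my)$, and is therefore a minimizer.

The convex function $\mathcal T_mu$ is touched from above at $x$ by the differentiable function $u(\cdot-my(w))+m\phi(y(w))$. Consequently
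$$
\mathcal T_mu(x)=u(w)+(x-w)u'(w)-mf(u'(w)),\qquad(\mathcal T_mu)'(x)=u'(w).\tag{4.4}
$$
The derivative bounds in (a) say that $|w-My(w)|\le R$. Hence $|x-(M+m)y(w)|\le R$, which gives the derivative bounds for $\mathcal T_mu$. The bounds on the values follow because $\mathcal T_m$ preserves order and maps $M\phi((\cdot\pm R)/M)$ to $(M+m)\phi((\cdot\pm R)/(M+m))$.

*Assertion 3 on $\mathcal O$.* The function $y=f'\circ u'$ is holomorphic and uniformly bounded on $\mathcal O$. We have $\operatorname{Re}u''\ge0$ on $\mathcal O$ and $\operatorname{Re}f''>0$ on $\mathcal Q$. Integration along vertical segments therefore gives
$$\operatorname{Im}y(w)\cdot\operatorname{Im}w\ge0.$$
Moreover $|y(w)-y(\operatorname{Re}w)|\le1$. Together with (a), this gives $\operatorname{Re}y(w)\ge0$ when $\operatorname{Re}w\ge R+1$, and $\operatorname{Re}y(w)\le0$ when $\operatorname{Re}w\le-R-1$.

Let $\mathcal O'\subset\mathcal O$ be a closed rectangle, centred at $0$ with sides parallel to the axes, of half-width at least $R+1$. Let $x$ be an interior point of $\mathcal O'$. The sign conditions show that $w+sy(w)\ne x$ for $w\in\partial\mathcal O'$ and $0\le s\le m$. By the argument principle, (4.3) has exactly one solution in $\mathcal O'$, and it is simple.

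Exhausting $\mathcal O$ by such rectangles gives a holomorphic solution $w:\mathcal O\to\mathcal O$. By symmetry it is real for real $x$. Thus (4.4) extends $\mathcal T_mu$ to $\mathcal O$, and
$$(\mathcal T_mu)''(x)=\frac{u''(w)}{1+mf''(u'(w))\,u''(w)}.$$
The disc $\{|\zeta-B|\le B\}$ equals $\{0\}\cup\{\operatorname{Re}(1/\zeta)\ge1/(2B)\}$. If $u''(w)=0$, the displayed quantity vanishes. Otherwise its reciprocal is $1/u''(w)+mf''(u'(w))$, whose real part is at least $1/(2B)$. This proves (b) for $\mathcal T_mu$.

Finally, $|x-w|\le Cm$, the set $\mathcal O$ is convex, and $|u''|\le2B$. Taylor's formula in (4.4) gives $|\mathcal T_mu(x)-u(x)+mf(u'(x))|\le Cm^2$. $\square$
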